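\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\sd}{\mathbf{sd}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\vp}{\varphi}
\newcommand{\Si}{\Sigma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
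\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Square-Root Crossover in the Para-Gaussian Approximation\\ of Random Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the usual critically tuned activation functions, the non-Gaussianity of a random network of width $n$ and depth $\ell$ is governed by $\ell/n$. We ask how much can be gained by choosing the activation function freely, as long as the output still depends on the angle between two inputs. Up to logarithms, the smallest possible total variation error is $\min\{\ell/n,\,n^{-1/2}\}$ for the Gaussian approximation, and the square of this for the para-Gaussian approximation of Nica and Ortmann. The lower bound is non-asymptotic and holds for every measurable activation. It shows that the linear network is optimal, up to a constant, until depth $\sqrt{n/\log n}$. For larger depths we construct a bounded activation that stores measurements of the input in the length of the hidden vector, and whose error does not grow with the depth.
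\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering
\begin{tabular}{llcc}
\toprule
Depth & & Gaussian error & Para-Gaussian error\\
\midrule
$\ell\le\sqrt{n/\log n}$ & lower and upper bound & $\ell/n$ & $(\ell/n)^2$\\
\midrule
$\ell\ge\sqrt{n/\log n}$ & lower bound & $1/\sqrt{n\log n}$ & $1/(n\log n)$\\
 & upper bound & $\sqrt{(\log n)/n}$ & $(\log n)/n$\\
\bottomrule
\end{tabular}
\caption{\footnotesize The smallest total variation error, up to absolute constants, over all activation functions for which a network of width $n$ and depth $\ell$ distinguishes input correlation $0$ from input correlation $\frac12$. The last two rows do not involve $\ell$, which may be arbitrarily large compared with $n$. Corollary \ref{cor:minimax} is the precise statement.}
\label{tab:main}
\end{table}

\subsection{Can a better activation function beat $\ell/n$?}

A wide random network is nearly Gaussian, and a Hermite correction accounts for most of the difference. Nica and Ortmann \cite[Theorem 1.13]{NO26} proved that, for a fixed depth and a fixed activation function, the total variation error falls from $O(n^{-1})$ to $O(n^{-2})$ when the Gaussian law is replaced by the following one.

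\begin{defn}
A {\bf\emph{para-Gaussian measure}} on $\R^d$ is a signed measure with Fourier transform
\[
e^{-\frac12\la^TS\la}\Big(1+\frac1{4!}\sum_{i,j,k,l}\kappa_{ijkl}\la_i\la_j\la_k\la_l\Big).
\]
We write $\cP(Z)$ for the one in which $S$ and $\kappa$ are the covariance and the fourth cumulants of a random vector $Z$. More generally, $\cH_p$ is the class of finite signed measures with Fourier transform $e^{-\frac12\la^TS\la}P(\la)$, where $S$ is any positive semi-definite matrix and $P$ is any polynomial of degree less than $4p$.
\end{defn}

Thus $\cH_1$ contains the centred Gaussians, $\cH_2$ contains the para-Gaussians, and $\cH_p$ contains the Edgeworth expansions of order $4p-1$ of \cite{Cel26}.

In both cases that are solved exactly in \cite{NO26}, linear networks and ReLU networks with one input, the fourth cumulant has size $\ell/n$ for $\ell\le n$. Accordingly \cite[Section 1.6.2]{NO26} presents the para-Gaussian law as a description of the regime where $\ell/n$ is small. Is this restriction a property of familiar activation functions, or a property of depth?

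There is a cheap way around it. The activation $\vp\equiv1$ gives an exactly Gaussian output at every depth, because it forgets the input. The question is therefore about networks that remember something. We show that for these the restriction is unavoidable until depth about $\sqrt n$, and avoidable afterwards.

\subsection{Outline and Contributions}

\begin{itemize}
\item[\S\ref{sec:defs}] We define the networks and their sensitivity to the angle between two inputs.
\item[\S\ref{sec:lower}] We state Theorem \ref{thm:lower}, a lower bound for all activation functions and all orders $p$.
\item[\S\ref{sec:upper}] We state Theorem \ref{thm:upper}, an example whose error does not depend on the depth, and combine the two theorems in Corollary \ref{cor:minimax}.
\item[\S\ref{sec:related}] We compare with earlier work.
\item[\S\ref{sec:more}] We give consequences for the fourth cumulant and for the dependence between neurons, and we treat the linear network.
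\item[\S\ref{sec:proof-lower}] Proof of the lower bound.
\item[\S\ref{sec:proof-upper}] Construction and analysis of the example.
\end{itemize}

The main contributions are Theorems \ref{thm:lower} and \ref{thm:upper}.

\subsection{Random networks and their sensitivity to the input angle}
\label{sec:defs}

We use $d_{TV}(\mu,\nu)=\frac12\sup_{|f|\le1}|\int f\,d\mu-\int f\,d\nu|$. The Euclidean and operator norms are written $|\cdot|$, we put $\|X\|_q=(\E|X|^q)^{1/q}$, and $\sd$ is the standard deviation. Constants $c,C>0$ are absolute unless we say otherwise. Throughout, $n\ge2$.

\begin{defn}
Let $x_\alpha\in\R^{n_{\rm in}}$, $\alpha\in A$, be finitely many inputs. Let $W^0\in\R^{n\times n_{\rm in}}$ and $W^1,W^2,\ldots\in\R^{n\times n}$ have independent standard Gaussian entries. The network with activation $\vp$, applied coordinatewise, is
\[
h^0_\alpha=\frac{x_\alpha}{\sqrt{n_{\rm in}}},\qquad z^t_\alpha=W^th^t_\alpha,\qquad h^{t+1}_\alpha=\frac{\vp(z^t_\alpha)}{\sqrt n}.
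\]
Its {\bf\emph{random covariance matrices}} are $\Si^t(\alpha,\beta)=\ip{h^t_\alpha,h^t_\beta}$. We write $\bar\Si^t=\E\Si^t$ and $K^0=\Si^0$. All inputs are {\bf\emph{unit inputs}}, that is, $K^0(\alpha,\alpha)=1$. The output is $Z^\ell=(z^\ell_{\alpha,j})_{\alpha\in A,\,j\le m}$ for a fixed number $m$ of neurons.
\end{defn}

This is the model of \cite{NO26}. Given the earlier layers, layer $t$ has law $\cN(0,I_n\otimes\Si^t)$, so $(\Si^t)$ is a Markov chain. We let $\vp$ be any Borel function. It may depend on $n$ and $\ell$, but not on the inputs. We say that $\vp$ has \emph{$b$ bits} if it takes at most $2^b$ values. The case $b=\infty$ is no restriction.

\begin{defn}
Let $\mu_\rho$ be the law on $\R^2$ of one neuron of layer $\ell$ on two unit inputs with $K^0(1,2)=\rho$. Its characteristic function is
\begin{equation}\label{eq:F}
\hat\mu_\rho(\la)=\E F_\la,\qquad F_\la:=\exp\big(-\tfrac12\la^T\Si^\ell\la\big).
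\end{equation}
The {\bf\emph{sensitivity}} of the network at $\rho\in(-1,1)$ is
\[
s(\rho):=\sup_{\la\in\R^2}\,(1-|\rho|)\,|\partial_\rho\hat\mu_\rho(\la)|.
\]
The network {\bf\emph{separates angles}} if $|\hat\mu_{1/2}(\la)-\hat\mu_0(\la)|\ge\frac1{10}$ for some $\la$.
\end{defn}

The derivative always exists and $s(\rho)\le1$, see Section \ref{sec:series}. By the mean value theorem, a network that separates angles has $s(\rho)\ge\frac1{10}$ for some $\rho\in[0,\frac12]$.

\subsection{A lower bound for every activation function}
\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $\vp$ be a Borel function with $b\le\infty$ bits. For all $n\ge2$, $\ell\ge1$, $p\ge1$ and $\rho\in(-1,1)$, writing $s=s(\rho)$,
\[
\inf_{\nu\in\cH_p}d_{TV}(\mu_\rho,\nu)\ \ge\ \left(c\,s^2\min\Big\{\frac\ell n,\ \frac{s^4}{\min\{\sqrt{n\log n},\ b+\log n\}}\Big\}\right)^p.
\]
The same holds if each layer has its own activation function with $b$ bits.
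\end{thm}

\begin{rem}
Nothing is assumed about smoothness, moments, criticality or non-degeneracy of the kernels. The infimum runs over all parameters of $\nu$, so the bound also applies to any refinement of the recursions that compute these parameters in \cite{NO26}.
\end{rem}

\begin{rem}[Proof sketch of Theorem \ref{thm:lower}]
The error is at least $(\var F_\la/8)^p$, so we bound $V=\var F_\la$ from below. The martingale $f_t(\Si^t)=\E[F_\la\mid\Si^t]$ splits $V$ into a sum of contributions $V_t$, one per layer. Let $G_t$ be the average slope of $f_t$ with respect to the correlation of the two hidden vectors, so that $G_0\approx s$. The Cram\'er--Rao inequality gives $G_t\lesssim\sqrt{nV_t}$. In other words, each layer in which the angle matters adds variance of order $1/n$.

The main step is to show that the slope cannot disappear quickly:
\[
G_t\le G_{t+1}+O\big(\sqrt{V_t\log n}\big)+\text{(negligible)}.
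\]
The coefficient of $G_{t+1}$ is exactly $1$. The second term measures what passes from the angle into the lengths of the two vectors. It is small because those lengths can be communicated, to all the accuracy that later layers can use, with $O(\log n)$ bits and a few coordinates. So for any $T\le\ell$, either the angle matters in each of the first $T$ layers and $V\gtrsim T/n$, or it has stopped mattering by then and $V\gtrsim1/(T\log n)$. The two bounds meet at $T=\sqrt{n/\log n}$.
\end{rem}

\subsection{An activation function whose error does not grow with depth}
\label{sec:upper}

The second alternative in this sketch does occur. Let
\[
K_*(\alpha,\beta):=\exp\big(K^0(\alpha,\beta)-1\big)=\exp\big(-\tfrac12|h^0_\alpha-h^0_\beta|^2\big)
\]
be the Gaussian kernel. It is positive definite on any set of distinct inputs.

\begin{thm}\label{thm:upper}
There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$, let $1\le k\le\sqrt{n/\log n}$ be an integer, and let $\ell\ge C_0k\log n$. Then there is a step function $\vp$, with $|\vp|\le\sqrt2$ and $C_0(k\log n+\log\ell)$ bits, such that for every finite set $A$ of distinct unit inputs:
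\begin{enumerate}
\item[(i)] $d_{TV}\big(Z^\ell,\ \cN(0,I_m\otimes K_*)\big)\le C/k$.
\item[(ii)] If $|A|=2$ and $k\ge C$, then $d_{TV}\big(Z^\ell,\ \cP(Z^\ell)\big)\le C/k^2$.
\end{enumerate}
Here $C$ depends only on $|A|$, $m$ and a lower bound for $\la_{\min}(K_*)$.
\end{thm}

In particular, for any sequence of depths $\ell_n\ge n$, however fast it grows, there are activations $\vp_n$ for which the finite dimensional laws of the network converge to those of the Gaussian process with kernel $K_*$.

\begin{rem}[Proof sketch of Theorem \ref{thm:upper}]
The length of a hidden vector has a small finite width fluctuation, which is essentially a random linear function of the input. We magnify it with $O(\log n)$ squaring layers until each neuron can read it from the size of its own pre-activation. We record the reading, and then undo the magnification with powers slightly below one. The hidden vectors of different inputs are kept almost parallel throughout, so that their geometry survives the measurement. The record is kept in the order of magnitude of the hidden vector, where further layers do not disturb it.

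After $k$ rounds the network holds $k$ random features. They give a kernel with sampling variance $1/k$, while the $k\log n$ layers used to obtain them add variance $k\log n/n$. The best choice is $k\approx\sqrt{n/\log n}$.
\end{rem}

To state the result of Table \ref{tab:main}, let
\[
\mathcal E_p(n,\ell):=\inf_\vp\ \sup_{0\le\rho\le1/2}\ \inf_{\nu\in\cH_p}d_{TV}(\mu_\rho,\nu),
\]
where $\vp$ ranges over the Borel functions for which the network separates angles.

\begin{cor}\label{cor:minimax}
For $p\in\{1,2\}$, all sufficiently large $n$ and all $\ell\ge1$,
\[
c\,\min\Big\{\frac\ell n,\ \frac1{\sqrt{n\log n}}\Big\}^p\ \le\ \mathcal E_p(n,\ell)\ \le\ C\,\min\Big\{\frac\ell n,\ \sqrt{\frac{\log n}n}\Big\}^p.
\]
The upper bound is achieved by a Gaussian law for $p=1$, and by the para-Gaussian law $\cP(Z^\ell)$ for $p=2$.
\end{cor}

\begin{rem}
The activation in Theorem \ref{thm:upper} is not a practical one. It has a very large number of steps, on extremely small scales. Theorem \ref{thm:lower} shows that many steps are necessary. Suppose that $\ell\ge n$, that $\log\ell=O(\log n)$, and that $C\log n\le b\le\sqrt n$. Then the best Gaussian error of a $b$-bit activation that separates angles lies between $c/b$ and $C(\log n)/b$. On the other hand, activations with $O(\log n)$ bits obey the lower bound $c\,\ell/n$ up to depth $n/\log n$.

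We do not know the correct power of $\log n$ in Corollary \ref{cor:minimax}, and we prove Theorem \ref{thm:upper}(ii) only for two inputs.
\end{rem}

\subsection{Related work}
\label{sec:related}

\subsubsection{Rates at fixed depth}

The rate $n^{-1}$ for Gaussian approximation, and its optimality, are due to \cite{FHMNP25,CP25}. The rate $n^{-2}$ for the para-Gaussian law is due to \cite{NO26}. The closest lower bound to ours is that of Celli \cite{Cel26}. She proves the rate $n^{-p}$ for the Edgeworth expansion of order $4p-1$, with a matching lower bound when $\bar\Si^\ell$ equals the infinite width kernel. There the depth and the activation are fixed, and growing depth is left as a direction for future work. That lower bound comes from the fluctuations of a diagonal entry of $\Si^\ell$. No bound that is uniform in $\vp$ can come from the diagonal, which is deterministic for $\vp=\operatorname{sign}$. This is why we work with two inputs.

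\subsubsection{The depth-to-width ratio}

For critically tuned activations, the growth of the cumulants with $\ell/n$ is established in \cite{HN20,RYH22,Han24}. Activations that depend on the size of the network are used in \cite{Mar21} to preserve input correlations. Li, Nica and Roy \cite{LNR22} show that such shaped networks have a random limiting covariance when $\ell/n$ is fixed. Each of these works treats a specified class of activations. Theorem \ref{thm:lower} treats all of them, and Theorem \ref{thm:upper} shows that in this generality $\ell/n$ is the wrong answer beyond depth about $\sqrt n$. Two recent papers study other aspects of what depth does to the input: the flow of correlations in wide networks \cite{CPV26}, and the recovery of the input of a ReLU network with known weights \cite{MP26}.

\subsubsection{Sources of the methods}

\paragraph{The lower bound.} The power series expansion of a network kernel in the input correlation is standard, see \cite{DFS16}. The principle that $k$ communicated bits are worth about $k$ samples for estimating a Gaussian correlation is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19}. We do not use their theorem, but Section \ref{sec:protocol} is guided by it. We use Talagrand's transport inequality \cite{Tal96}, the Johnson--Lindenstrauss lemma \cite{JL84}, and Glaeser's bound on the derivative of a non-negative function \cite{Gla63}.

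\paragraph{The example.} Placing different functions on different parts of the domain of one activation is an idea of Maiorov and Pinkus \cite{MP99}. Encoding a memory in a real number inside a network goes back at least to Siegelmann and Sontag \cite{SS95}. In those works the weights are designed, whereas ours are random. Our last layer outputs the random Fourier features of Rahimi and Recht \cite{RR07}. We pass from moments of $\Si^\ell$ to total variation with the estimates of \cite{NO26}.

\subsection{AI Disclosure}

This paper, including its proofs, was written by the AI model Claude. It relies on no numerical experiments.

\section{More Results}
\label{sec:more}

\subsection{Fluctuations of the random covariance and the fourth cumulant}

Theorem \ref{thm:lower} is a consequence of the following bound, which is proved in Section \ref{sec:proof-lower}.

\begin{thm}\label{thm:var}
In the setting of Theorem \ref{thm:lower}, fix $\la\in\R^2$ and let $\delta=(1-|\rho|)|\partial_\rho\hat\mu_\rho(\la)|$. Then
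\[
\var F_\la\ \ge\ c\,\delta^2\min\Big\{\frac\ell n,\ \frac{\delta^4}{\min\{\sqrt{n\log n},\ b+\log n\}}\Big\}.
\]
\end{thm}

\begin{rem}
If $Z_1,Z_2\in\R^2$ are two different neurons of layer $\ell$, then $\cov[\cos\ip{\la,Z_1},\cos\ip{\la,Z_2}]=\var F_\la$. So Theorem \ref{thm:var} is also a lower bound on the dependence between neurons.
\end{rem}

The fourth cumulants are described in \cite{NO26} by the tensor $C^\ell(\alpha,\beta;\alpha',\beta')=n\,\cov[\Si^\ell(\alpha,\beta),\Si^\ell(\alpha',\beta')]$. For the linear network it has size $\ell$ when $\ell\le n$, by \cite[Lemma 2.3]{NO26}.

\begin{cor}
Suppose that $\E|\Si^\ell|^2<\infty$, that $\bar\Si^\ell$ has unit diagonal, and that $\bar\Si^\ell(1,2)$ is larger at $\rho=\frac12$ than at $\rho=0$ by at least $\delta_0>0$. Then for some $\rho\in[0,\frac12]$ the largest entry of $C^\ell$ satisfies
\[
\max|C^\ell|\ \ge\ c\,\delta_0^6\,\min\big\{\ell,\sqrt{n/\log n}\big\}.
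\]
\end{cor}

\begin{proof}
Take $\la=(1,-1)$ and $Q=\frac12\la^T\Si^\ell\la\ge0$. Then $4\max|C^\ell|\ge n\var Q\ge n\var F_\la$. We also have $\E Q=1-\bar\Si^\ell(1,2)\in[0,2]$ and $0\le\E e^{-Q}-e^{-\E Q}\le\frac12\var Q$. Hence either $\var Q\ge e^{-2}\delta_0$ at $\rho=0$, which is enough, or $\hat\mu_{1/2}(\la)-\hat\mu_0(\la)\ge\frac12e^{-2}\delta_0$. In the second case, apply the mean value theorem and Theorem \ref{thm:var}.
\end{proof}

\subsection{Upper bounds from moments}

Let $\Delta=\Si^\ell-\bar\Si^\ell$ and suppose that $\bar\Si^\ell$ is positive definite. Then \cite[Proposition 3.14 and Lemmas 3.6, 3.20, 3.22, 3.24]{NO26} give
\begin{equation}\label{eq:NO}
d_{TV}\big(Z^\ell,\cN(0,I_m\otimes\bar\Si^\ell)\big)\le C\,\E|\Delta|^2,\qquad
d_{TV}\big(Z^\ell,\cP(Z^\ell)\big)\le C\big(\E|\Delta|^4+m_3(\Delta)\big).
\end{equation}
Here $m_3(\Delta)$ is the largest absolute value of the expectation of a product of three entries of $\Delta$, and $C$ depends only on $|A|$, $m$ and a lower bound for $\la_{\min}(\bar\Si^\ell)$. These estimates use only conditional Gaussianity and make no assumption on $\vp$.

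\begin{lem}\label{lem:moments}
Let $K$ be positive definite and $0<\eps\le\min\{1,\frac12\la_{\min}(K)\}$. Suppose that $\Xi$ is a centred random matrix with $\|\Xi\|_4\le\sqrt\eps$ and $\|\Si^\ell-K-\Xi\|_4\le\eps$. Then $d_{TV}(Z^\ell,\cN(0,I_m\otimes K))\le C\eps$. If also $m_3(\Xi)\le\eps^2$, then $d_{TV}(Z^\ell,\cP(Z^\ell))\le C\eps^2$. The constant depends only on $|A|$, $m$ and a lower bound for $\la_{\min}(K)$.
\end{lem}

\begin{proof}
We have $|\bar\Si^\ell-K|\le\eps$. So $\la_{\min}(\bar\Si^\ell)\ge\frac12\la_{\min}(K)$, and the two Gaussian laws are within $C\eps$ of each other. Since $\|\Delta-\Xi\|_4\le2\eps$, we have $\|\Delta\|_4\le3\sqrt\eps$, and H\"older's inequality gives $m_3(\Delta)\le m_3(\Xi)+C\eps^2$. Now apply \eqref{eq:NO}.
\end{proof}

\subsection{Linear Activation Function}

\begin{lem}\label{lem:linear}
Let $\vp(x)=x$, $\ell\le cn$ and $0\le\rho\le\frac12$. Then $\mu_\rho$ is within $C\ell/n$ of $\cN(0,K^0)$, and within $C(\ell/n)^2$ of its para-Gaussian law, in total variation.
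\end{lem}

\begin{proof}
Write $K=K^0$. We may realize the chain as $\Si^{t+1}=\Si^t+(\Si^t)^{1/2}E_t(\Si^t)^{1/2}$, where the $E_t$ are independent copies of $\frac1n\sum_{j\le n}(g_jg_j^T-I_2)$ with independent $g_j\sim\cN(0,I_2)$. These satisfy $\|E_t\|_8\le Cn^{-1/2}$ and $m_3(E_t)\le Cn^{-2}$. By Burkholder's inequality, $y_t=\|\Si^t-K\|_8^2$ satisfies $y_t\le\frac Cn\sum_{t'<t}(1+y_{t'})$. Hence $y_t\le C\ell/n$ for $t\le\ell$.

Let $\Xi=\sum_{t<\ell}K^{1/2}E_tK^{1/2}$. By independence, $\|\Xi\|_4\le C\sqrt{\ell/n}$ and $m_3(\Xi)\le C\ell/n^2$. Since $|(\Si^t)^{1/2}-K^{1/2}|\le\la_{\min}(K)^{-1/2}|\Si^t-K|$, the matrix $\Si^\ell-K-\Xi$ is a sum of $\ell$ martingale differences, each of $L^4$ norm at most $C\sqrt\ell/n$. Its $L^4$ norm is therefore at most $C\ell/n$, and Lemma \ref{lem:moments} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bound is Theorem \ref{thm:lower} at a point where $s(\rho)\ge\frac1{10}$. For the upper bound, use Lemma \ref{lem:linear} if $\ell\le C_0\sqrt{n\log n}$, and otherwise Theorem \ref{thm:upper} with $k=\lfloor\sqrt{n/\log n}\rfloor$. At $\la=(1,-1)$, the value of $\hat\mu_\rho(\la)$ is $e^{\rho-1}+o(1)$ in the first case and $\exp(e^{\rho-1}-1)+o(1)$ in the second. From $\rho=0$ to $\rho=\frac12$ the leading terms increase by more than $0.23$ and $0.14$ respectively. So both networks separate angles when $n$ is large.
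\end{proof}

\section{Proof of the Lower Bound, Theorem \ref{thm:lower}}
\label{sec:proof-lower}

There are two inputs in this section. We describe a $2\times2$ positive semi-definite matrix $\Si$ by its lengths $u=\sqrt{\Si(1,1)}$, $v=\sqrt{\Si(2,2)}$ and its correlation $r=\Si(1,2)/(uv)$, with $r=0$ if $uv=0$. Standard Gaussian vectors $X,Y\in\R^n$ are \emph{$r$-correlated} if they are jointly Gaussian with $\E XY^T=rI_n$.

\subsection{Power series in the correlation}
\label{sec:series}

\begin{defn}
For $g(r)=\sum_{j\ge0}g_jr^j$ on $[-1,1]$, let $\|g\|_W=\sum_j|g_j|$. The {\bf\emph{slope}} of $g$ is $\cD g(r)=(1-|r|)|g'(r)|$, with $\cD g(\pm1)=0$. For a function $f(u,v,r)$, the slope is taken in $r$. We call $f$ {\bf\emph{admissible}} if
\[
f(u,v,r)=\E\ip{U(uX),V(vY)},\qquad X,Y\in\R^n\ \text{$r$-correlated},
\]
for some measurable maps $U,V$ from $\R^n$ to the unit ball of a separable Hilbert space.
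\end{defn}

The norm $\|\cdot\|_W$ is submultiplicative. Since $\binom ji y^{j-i}(1-y)^i\le1$ for $y\in[0,1]$, a function with $\|g\|_W\le1$ satisfies
\begin{equation}\label{eq:derivs}
|g|\le1,\qquad\cD g\le1,\qquad(1-|r|)^2|g''(r)|\le2.
\end{equation}

\begin{lem}\label{lem:mehler}
For $U,V,X,Y$ as above, the function $g(r)=\E\ip{U(X),V(Y)}$ has $\|g\|_W\le1$. In particular $\|f(u,v,\cdot)\|_W\le1$ for every admissible $f$.
\end{lem}

\begin{proof}
Expand $U$ and $V$ in orthonormal Hermite polynomials, with vector coefficients $U_{\vec k}$ and $V_{\vec k}$. Then $g(r)=\sum_{\vec k}\ip{U_{\vec k},V_{\vec k}}r^{k_1+\cdots+k_n}$. Apply Cauchy--Schwarz and Parseval.
\end{proof}

We also use the following identity, obtained by differentiating the Gaussian density. If $\zeta,\zeta'$ are $z$-correlated under $\E_z$ and $\Phi$ is bounded and measurable, then
\begin{equation}\label{eq:score}
\partial_z\E_z\Phi(\zeta,\zeta')\big|_{z=0}=\E_0\big[\ip{\zeta,\zeta'}\,\Phi(\zeta,\zeta')\big].
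\end{equation}

The next lemma says how accurately an admissible function can read the lengths.

\begin{lem}\label{lem:lengths}
Let $f$ be admissible. If $|\hat u-u|\le\eps u\sqrt{1-r^2}$ and $|\hat v-v|\le\eps v\sqrt{1-r^2}$, then
\[
|f(\hat u,\hat v,r)-f(u,v,r)|\le C\eps\sqrt n,\qquad|\cD f(\hat u,\hat v,r)-\cD f(u,v,r)|\le C(\eps\sqrt n)^{1/2}.
\]
\end{lem}

\begin{proof}
We may assume that $|r|<1$ and, by \eqref{eq:derivs}, that $\eps\sqrt n$ is small. Let $S$ be the matrix with lengths $1$ and correlation $r$, and let $D=\operatorname{diag}(\hat u/u,\hat v/v)$, with $0/0=1$. The eigenvalues of $S$ lie in $[\frac12(1-r^2),2]$, so $|S^{1/2}(D-I)w|\le2\eps|S^{1/2}w|$ for all $w$. Thus $(1-2\eps)^2S\preceq DSD\preceq(1+2\eps)^2S$. The relative entropy between $\cN(0,I_n\otimes DSD)$ and $\cN(0,I_n\otimes S)$ is then at most $Cn\eps^2$. Pinsker's inequality gives the first bound.

If $|r'-r|\le\frac12(1-|r|)$, then $1-r'^2\ge\frac14(1-r^2)$, so the first bound holds at $r'$ with $2\eps$ in place of $\eps$. On this interval the second derivatives in $r$ are at most $8(1-|r|)^{-2}$. A difference quotient with step $(\eps\sqrt n)^{1/2}(1-|r|)$ gives the second bound.
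\end{proof}

\subsection{The slope inequality when the lengths are known}

The following lemma is the source of the coefficient $1$ in the proof sketch. A larger constant would be useless, because the inequality is iterated over about $\sqrt n$ layers.

\begin{lem}\label{lem:local}
There is an absolute constant $c_0\in(0,\frac16]$ such that the following holds for $\theta\in(0,1]$ and $\eta=c_0\theta$. Let the pairs $(\xi,a)$ and $(\xi',a')$ be independent of each other, where $\xi,\xi'\sim\cN(0,I_n)$ and $a,a'$ are random vectors in the unit ball of $\R^n$. Let $R=\ip{a,a'}$, let $\hat r\in[-1,1]$, and let $\pi=\bP\big(|R-\hat r|>\eta(1-|\hat r|)\big)$. If $\|g\|_W\le1$, then
\[
\big|\E[\ip{\xi,\xi'}\,g(R)]\big|\le\E\max\{\cD g(R),\theta\}+\frac C\theta\,\sd\,g(R)+C\pi^{1/3}.
\]
\end{lem}

\noindent\emph{Idea of the proof.} The linear part of $g$ contributes at most its slope, by Lemma \ref{lem:mehler}. The remainder is dominated by non-negative functions with small mean, and such functions have small derivatives.

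\begin{proof}
\emph{Preliminaries.} For $\|k\|_W<\infty$, write $\cL k=\E[\ip{\xi,\xi'}k(R)]$ and $\E k=\E k(R)$. Let $H_k(z)$ be the expectation of $k(R)$ when $\xi,\xi'$ are $z$-correlated and $a,a'$ are then drawn independently from their conditional laws given $\xi$ and $\xi'$ respectively. We have $H_k(0)=\E k$ and, by \eqref{eq:score}, $H_k'(0)=\cL k$. Apply Lemma \ref{lem:mehler} with $U(\xi)=\E[a^{\otimes j}\mid\xi]$ and $V(\xi')=\E[a'^{\otimes j}\mid\xi']$, and sum over $j$. This gives $\|H_k\|_W\le\|k\|_W$. We deduce two facts.
\begin{enumerate}
\item[(a)] If $\|k\|_W\le1$, then $|\cL k|\le1-\E k$ and $\|1-H_k\|_W\le2(1-\E k)$. Indeed, the absolute values of the non-constant coefficients of $H_k$ sum to at most $1-\E k$.
\item[(b)] If $k\ge0$ on $[-1,1]$, then $|\cL k|\le2(\|H_k\|_W\,\E k)^{1/2}$. Indeed, $0\le H_k(z)\le\E k+z\cL k+z^2\|H_k\|_W$ for $|z|\le1$, and we may take $z^2=\E k/\|H_k\|_W\le1$.
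\end{enumerate}

Since $|\cL g|\le1$, we may assume that $\pi\le\frac18$. Let $\cG$ be the event $|R-\hat r|\le\eta(1-|\hat r|)$, and let $r_0=\E[R\mid\cG]$. Replacing $a'$, $\hat r$, $g(r)$ by $-a'$, $-\hat r$, $g(-r)$ if necessary, we may assume that $r_0\ge0$. If $r_0=1$, then $R=1$ on $\cG$. In that case (a) gives $|\cL r^j|\le2\pi$ for all $j$, so $|\cL g|\le2\pi$ and we are done. Otherwise use the variable
\[
x=\frac{1-r}{1-r_0}\ge0,\qquad G(x)=g(r),\qquad\gamma=G'(1).
\]
Norms $\|\cdot\|_W$ still refer to the variable $r$, and inside expectations $x$ is evaluated at $r=R$. By \eqref{eq:derivs}, $|\gamma|=\cD g(r_0)\le1$ and $|G''|\le8$ on $[\frac12,\frac32]$. We have $\E[x\mid\cG]=1$. Since $1-r_0\ge(1-\eta)(1-|\hat r|)$, we also have $|x-1|\le3\eta$ on $\cG$. Put $\sigma^2=\E[(x-1)^2;\cG]\le9\eta^2$.

\emph{Step 1: the function $e^{1-x}$.} Let $2\le N\le\pi^{-1/3}$ be real, $k=e^{-x/N}$ and $k_1=e^{-1/N}$. The functions $k$ and $k^N=e^{-x}$ have non-negative coefficients and equal $1$ at $r=1$, so both have norm $1$. Moreover
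\[
N(1-\E k)\le\E[x;\cG]+N\pi\le1+N\pi\le2.
\]
By convexity, $\psi=k^N-k_1^N-Nk_1^{N-1}(k-k_1)$ is non-negative. By (a), $\|H_\psi\|_W\le7$. We have $\psi\le\frac12N^2(k-k_1)^2\le\frac12(x-1)^2$, and also $\psi\le2N$. So $\E\psi\le\sigma^2+2N\pi$. Applying (a) to $k$ and (b) to $\psi$ gives
\[
|\cL e^{1-x}|\le e^{1/N}(1+N\pi)+C\big(\sigma+\sqrt{N\pi}\big).
\]
Taking $N=\pi^{-1/3}$, or $N\to\infty$ if $\pi=0$, we obtain $|\cL e^{1-x}|\le1+C(\sigma+\pi^{1/3})$.

\emph{Step 2: the remainder.} Let $G_1=G(x)-G(1)+\gamma(e^{1-x}-1)$ and $q=(e^{1-x}-1)^2$. Both have norm at most $C$. Also $|G_1|\le C_1q$ for all $r\in[-1,1]$: use Taylor's theorem if $|x-1|\le\frac12$, and $q\ge c$ otherwise. Applying (b) to $q$ and to $C_1q+G_1$ gives $|\cL G_1|\le C\sqrt{\E q}\le C(\sigma+\sqrt\pi)$. Together with Step 1,
\begin{equation}\label{eq:local}
|\cL g|\le|\gamma|+C_2(\sigma+\pi^{1/3}),
\end{equation}
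where $C_2$ does not depend on $c_0$. Choose $c_0=\min\{\frac1{96},\frac1{6C_2}\}$.

\emph{Conclusion.} If $|\gamma|\le\theta/2$, then \eqref{eq:local} is at most $\theta+C_2\pi^{1/3}$, and we are done. If $|\gamma|>\theta/2$, then $|G'|\ge\theta/2-24\eta\ge\theta/4$ on $[1-3\eta,1+3\eta]$. Therefore
\[
\var\,g(R)\ge\bP(\cG)\,\var[G(x)\mid\cG]\ge(\theta/4)^2\sigma^2.
\]
On $\cG$ we have $\cD g(R)\ge(1-|x-1|)|G'(x)|\ge|\gamma|-9|x-1|$, so $|\gamma|\le\E\,\cD g(R)+9\sigma+\pi$. Substituting these two bounds in \eqref{eq:local} proves the lemma.
\end{proof}

\subsection{Communicating the lengths}
\label{sec:protocol}

To apply Lemma \ref{lem:local} we must condition on the two lengths, and roughly on the correlation, while keeping the two vectors independent. Conditioning on an exchange of messages has this property. The difficulty is that the lengths can be of any size, and must be known very accurately if the vectors are almost parallel. Independence lets us find a shared reference direction at the right scale.

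\begin{lem}\label{lem:protocol}
Let $a,a'$ be independent random vectors in $\R^n$, whose Gram matrix has lengths $u,v$ and correlation $R$. Let $0<\eta\le1$. There are a random variable $\omega$ independent of $(a,a')$, a message $M$ computed from $(\omega,a)$, and a reply $M'$ computed from $(\omega,M,a')$, with the following properties.
\begin{enumerate}
\item[(a)] Each message consists of $C\eta^{-4}\log n$ bits and the exact values of at most two coordinates of the sender's vector. The bits determine the positions of these coordinates.
\item[(b)] There are functions $\hat u,\hat v\ge0$ and $\hat r\in[-1,1]$ of $(\omega,M,M')$ such that, with probability at least $1-Cn^{-3}$,
\[
|\hat u-u|\le n^{-3}u\sqrt{1-R^2},\qquad|\hat v-v|\le n^{-3}v\sqrt{1-R^2},\qquad|R-\hat r|\le\eta(1-|\hat r|).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $y^\circ=y/|y|$, with $0^\circ=0$, and $\sn(y,y')=(1-\ip{y^\circ,y'^\circ}^2)^{1/2}$. The function $\sn$ satisfies the triangle inequality. For non-zero vectors it is the operator distance between the projections onto their spans, and otherwise it takes its largest value $1$. Let $\eta'=c_1\eta$, where $c_1$ is a small absolute constant.

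The variable $\omega$ consists of $n^3$ independent copies of $a'$ and an independent Gaussian matrix $\Pi$ with $d=\lceil C\eta^{-2}\log n\rceil$ rows and entries of variance $1/d$. For each fixed $y$, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:JL}
\big||\Pi y|^2-|y|^2\big|\le\tfrac\eta8|y|^2.
\end{equation}

\emph{The reference direction.} The first party sends the index of a copy that is nearest to $a$ for $\sn$. Let $o$ be this copy normalized, or a fixed unit vector if the copy is zero. Given $a$, the vector $a'$ and its copies are exchangeable. So $a'$ is strictly nearer to $a$ than every copy with probability at most $n^{-3}$. Outside this event,
\begin{equation}\label{eq:ref}
\sn(a,o)\le\sqrt{1-R^2},\qquad\sn(a',o)\le2\sqrt{1-R^2}.
\end{equation}

\emph{The messages.} Each party now treats its own vector $y$ in the same way. Write $y=\ip{y,o}o+y_\perp$, so that $|y_\perp|=|y|\sn(y,o)$. Let $i$ maximize $|o_i|$, let $e=y-(y_i/o_i)o$, and let $j$ maximize $|e_j|$. The party sends $i,j,y_i,y_j$. This makes the vector $y-e$ and the number $|e_j|$ known. Since $e=y_\perp-(y_{\perp,i}/o_i)o$, we have $|e_j|\le|e|\le2\sqrt n\,|y_\perp|$.

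The three numbers $|y|$, $\ip{y,o}$ and $|y_\perp|$ are $1$-Lipschitz functions of $y$. They are therefore within $|e|\le\sqrt n\,|e_j|$ of their known values at $y-e$. Using $C\log(n/\eta)$ bits, the party sends each of them with error at most
\begin{equation}\label{eq:precision}
\eta'n^{-4}|e_j|\le2\eta'n^{-3}|y_\perp|.
\end{equation}
Finally it sends the nearest point to $\Pi y_\perp^\circ$ in an $\eta'$-net of the ball of radius $2$ in $\R^d$. This takes $Cd\log(2/\eta)$ bits, so (a) holds.

\emph{Decoding.} The bounds on $\hat u$ and $\hat v$ follow from \eqref{eq:ref} and \eqref{eq:precision}. The messages show whether $a$ or $a'$ is zero, and in that case we set $\hat r=0=R$. Otherwise suppose that \eqref{eq:JL} holds for the five vectors $o$, $a_\perp$, $a'_\perp$ and $a^\circ\pm a'^\circ$, none of which depends on $\Pi$. Then $\Pi y=\ip{y,o}\Pi o+|y_\perp|\Pi y_\perp^\circ$ is known with error $C\eta'|y_\perp|$. By \eqref{eq:ref}, $\Pi a^\circ$ and $\Pi a'^\circ$ are known with error $C\eta'\sqrt{1-R^2}$.

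Now $|a^\circ\pm a'^\circ|^2=2(1\pm R)\ge1-R^2$. So, for small $c_1$, we obtain numbers $D_\pm$ with $|D_\pm-(1\pm R)|\le\frac\eta4(1\pm R)$. Let $\hat r$ be the smallest number in $[-1,1]$ that satisfies these two inequalities in place of $R$, or $0$ if there is none. Then $|R-\hat r|\le\frac\eta4\big(2(1\pm\hat r)+|R-\hat r|\big)$ for both signs. This gives the last bound in (b).
\end{proof}

\subsection{The slope inequality for arbitrary lengths}

\begin{prop}\label{prop:core}
Let $\zeta,\zeta'\sim\cN(0,I_n)$ be independent. Let $\Gamma$ be the Gram matrix of two measurable functions $a=a(\zeta)$ and $a'=a'(\zeta')$ with values in $\R^n$. Assume one of the following.
\begin{enumerate}
\item[(I)] For each $j$, $a_j$ depends only on $\zeta_j$ and $a'_j$ only on $\zeta'_j$. In this case put $B=\log n$.
\item[(II)] Each coordinate of $a$ and of $a'$ takes at most $2^b$ values. In this case put $B=b+\log n$.
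\end{enumerate}
Then, for every admissible $f$ and every $\theta\in(0,1]$,
\[
\big|\E[\ip{\zeta,\zeta'}f(\Gamma)]\big|\le\E\max\{\cD f(\Gamma),\theta\}+C\theta^{-2}\sqrt B\,\Big(\sd\,f(\Gamma)+\frac1n\Big).
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:protocol} with $\eta=c_0\theta$, and with $\omega$ independent of $(\zeta,\zeta')$. In case (I), replace each transmitted value $a_j$ or $a'_j$ by the coordinate $\zeta_j$ or $\zeta_j'$ that determines it. In case (II), encode the transmitted values in bits. Each message now consists of a symbol $Q$ from a set $\cQ$ with $\log|\cQ|\le C\theta^{-4}B$, and of the sender's Gaussian coordinates in a set $J(Q)$ of at most two positions. Let $\cT=\sigma(\omega,M,M')$.

\emph{Coupling with fresh Gaussians.} Talagrand's inequality \cite{Tal96} implies that a standard Gaussian vector conditioned on a set of probability $p$ can be coupled to an unconditioned one with mean squared distance at most $2\log(1/p)$.

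Fix $\omega$, and let $p(q,y)=\bP(Q=q\mid\zeta_{J(q)}=y)$. Given $M=(q,y)$, the remaining coordinates of $\zeta$ are a standard Gaussian vector conditioned on a set of probability $p(q,y)$. Summing over $q$ shows that $\E[1/p(M)]\le|\cQ|$, and so $\E\log(1/p(M))\le\log|\cQ|$. Replacing the coordinates in $J(Q)$ by independent Gaussians costs at most $2(1+\E\max_j\zeta_j^2)\le C\log n$. Using auxiliary randomness, we obtain a vector $\xi$ that is standard Gaussian given $(\omega,M)$, such that $\zeta'$ is independent of $(\omega,\zeta,\xi)$.

Given $(\omega,M)$, the vector $\zeta'$ is still standard Gaussian and $M'$ is a function of it. The same construction, with new auxiliary randomness, therefore gives a vector $\xi'$. Given $\cT$, the pairs $(\zeta,\xi)$ and $(\zeta',\xi')$ are independent and $\xi,\xi'$ are standard Gaussian. Moreover $\|\zeta-\xi\|_2+\|\zeta'-\xi'\|_2\le C\theta^{-2}\sqrt B$.

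Write $\ip{\zeta,\zeta'}-\ip{\xi,\xi'}=\ip{\zeta-\xi,\zeta'}+\ip{\xi,\zeta'-\xi'}$. In each term one factor is a standard Gaussian vector that is independent of the other factor. Hence this difference is centred, and
\begin{equation}\label{eq:coupling}
\big\|\ip{\zeta,\zeta'}-\ip{\xi,\xi'}\big\|_2\le C\theta^{-2}\sqrt B.
\end{equation}

\emph{Freezing the lengths.} Let $g=f(\hat u,\hat v,\cdot)$, which is $\cT$-measurable and has $\|g\|_W\le1$. By Lemmas \ref{lem:lengths} and \ref{lem:protocol},
\begin{equation}\label{eq:freeze}
\|g(R)-f(\Gamma)\|_2\le Cn^{-3/2},\qquad\E|\cD g(R)-\cD f(\Gamma)|\le C/n.
\end{equation}
Since $\|\ip{\zeta,\zeta'}\|_2=\sqrt n$, the bounds \eqref{eq:coupling} and \eqref{eq:freeze} give
\[
\big|\E[\ip{\zeta,\zeta'}f(\Gamma)]\big|\le\E\big|\E[\ip{\xi,\xi'}g(R)\mid\cT]\big|+C\theta^{-2}\sqrt B\,\sd\,g(R)+\frac Cn.
\]
Apply Lemma \ref{lem:local}, conditionally on $\cT$, to $(\xi,a^\circ)$ and $(\xi',a'^\circ)$. The conditional failure probability satisfies $\E\pi^{1/3}\le(\E\pi)^{1/3}\le C/n$, and $\E\,\sd[g(R)\mid\cT]\le\sd\,g(R)$. A second use of \eqref{eq:freeze} finishes the proof.
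\end{proof}

\subsection{Proof of Theorems \ref{thm:var} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:var}]
For $0\le t\le\ell$, let $f_t(\Si)$ be the expectation of $\cos(\la_1z^\ell_{1,1}+\la_2z^\ell_{2,1})$ when layer $t$ has law $\cN(0,I_n\otimes\Si)$. This function is admissible. To see this, let $N(z)$ be the first neuron of layer $\ell$ as a function of the pre-activation vector $z$ of layer $t$. Take
\[
U(z)=\big(\cos\la_1N(z),\ \sin\la_1N(z)\big),\qquad V(z)=\big(\cos\la_2N(z),\ -\sin\la_2N(z)\big),
\]
viewed as unit vectors in the $L^2$ space of the later weights. The sequence $f_t(\Si^t)$ is a martingale from $\hat\mu_\rho(\la)$ to $F_\la$. Assume that $\delta>0$, and put
\[
\theta=\frac\delta4,\qquad G_t=\E\max\{\cD f_t(\Si^t),\theta\},\qquad V_t=\E\,\var[f_{t+1}(\Si^{t+1})\mid\Si^t].
\]
Then $G_0=\delta$ and $\sum_{t<\ell}V_t=V$, where from now on $V=\var F_\la$.

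\emph{The slope as a covariance.} Let $\Si=(u,v,r)$ with $|r|<1$. Realize layer $t$ as
\[
z^t_1=u\big(\sqrt{|r|}\,X+\sqrt{1-|r|}\,\zeta\big),\qquad z^t_2=\pm v\big(\sqrt{|r|}\,X+\sqrt{1-|r|}\,\zeta'\big),
\]
where $X,\zeta,\zeta'$ are independent standard Gaussian vectors and the sign is that of $r$. Making $\zeta,\zeta'$ $z$-correlated keeps $u,v$ fixed and changes $r$ to $r\pm(1-|r|)z$. By \eqref{eq:score}, for $t<t'\le\ell$,
\begin{equation}\label{eq:slope}
\cD f_t(\Si)=\big|\E[\ip{\zeta,\zeta'}f_{t'}(\Si^{t'})]\big|.
\end{equation}
Take $t'=t+1$. We may bound \eqref{eq:slope} by Cauchy--Schwarz. We may also bound it by Proposition \ref{prop:core}(I), applied conditionally on $X$. Averaging over $\Si=\Si^t$, and recalling that the slope is zero when $|r|=1$, we obtain
\begin{equation}\label{eq:two}
G_t\le\theta+\sqrt{nV_t},\qquad G_t\le G_{t+1}+L\Big(\sqrt{V_t}+\frac1n\Big),
\end{equation}
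where $L=C\theta^{-2}\sqrt{\log n}\ge1/\theta$. Cauchy--Schwarz at $t=0$ also gives $V\ge\delta^2/n$.

\emph{Arbitrary activations.} If $L>\sqrt n$, then $V\ge\delta^2/n\ge\delta^2/(L\sqrt n)$. Otherwise let $T=\min\{\ell,\lfloor\sqrt n/L\rfloor\}\ge1$, and choose $t<T$ with $V_t\le V/T$. Iterate the second inequality of \eqref{eq:two} up to layer $t$, and then use the first. This gives
\[
\delta\le\theta+\sqrt{nV/T}+L\sqrt{TV}+\frac{LT}n\le2\theta+2\sqrt{nV/T},
\]
because $LT\le\sqrt n$ and $n^{-1/2}\le1/L\le\theta$. Thus $V\ge\delta^2T/(16n)$. In both cases,
\begin{equation}\label{eq:caseI}
V\ge c\,\delta^2\min\Big\{\frac\ell n,\ \frac{\delta^2}{\sqrt{n\log n}}\Big\}.
\end{equation}

\emph{Activations with $b<\infty$ bits.} Here we can cross many layers in one step. Use \eqref{eq:slope} between layers $0$ and $t\ge1$, and condition on $X$ and $W^1,\ldots,W^{t-1}$. Then $h^t_1$ is a function of $\zeta$ and $h^t_2$ is a function of $\zeta'$. Proposition \ref{prop:core}(II) gives
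\[
\delta\le G_t+L_b\Big(\sqrt V+\frac1n\Big),\qquad L_b=C\theta^{-2}\sqrt{b+\log n}\ge1/\theta,
\]
and this is trivial for $t=0$. If $L_b>\sqrt n$, then $V\ge\delta^2/L_b^2$. Otherwise $L_b/n\le\theta$. Choosing $t<\ell$ with $V_t\le V/\ell$ then gives $\delta\le2\theta+\sqrt{nV/\ell}+L_b\sqrt V$. In both cases,
\[
V\ge c\,\delta^2\min\Big\{\frac\ell n,\ \frac{\delta^4}{b+\log n}\Big\}.
\]
Since $\delta\le1$, this bound and \eqref{eq:caseI} prove the theorem. We never used that different layers have the same activation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\nu\in\cH_p$, let $\eps=d_{TV}(\mu_\rho,\nu)$, and fix $\la$. The real part of the Fourier transform of $\nu$ is even. So its value at $\sqrt j\,\la$ is $q^jP_0(j)$, where $q=e^{-\la^TS\la/2}\in(0,1]$ and $P_0$ is a polynomial of degree at most $2p-1$. By \eqref{eq:F} we have $\hat\mu_\rho(\sqrt j\,\la)=\E F_\la^j$, and hence $|\E F_\la^j-q^jP_0(j)|\le2\eps$. The finite difference of $P_0$ of order $2p$ vanishes. Therefore
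\[
(\var F_\la)^p\le\E(F_\la-q)^{2p}=\sum_{j=0}^{2p}\binom{2p}j(-q)^{2p-j}\big(\E F_\la^j-q^jP_0(j)\big)\le2\cdot4^p\eps.
\]
So $\eps\ge(\var F_\la/8)^p$. Apply Theorem \ref{thm:var} and take the supremum over $\la$.
\end{proof}

\section{Construction of the Activation Function, Theorem \ref{thm:upper}}
\label{sec:proof-upper}

\subsection{Networks with a register}

We first allow the activation to depend on the layer and on a finite memory, and show that one ordinary activation can imitate this. Step functions always have finitely many steps.

\begin{defn}
A {\bf\emph{network with a register}} is given by a finite set $\cQ$, an element $q_0\in\cQ$, and step functions $\Psi_{t,q}:\R\to\R$ and $\pi_{t,q}:\R\to\cQ$ for $0\le t<\ell$ and $q\in\cQ$. On each input separately it computes
\[
z^t=W^th^t,\qquad h^{t+1}=\frac{\Psi_{t,q_t}(z^t)}{\sqrt n},\qquad q_{t+1}=\pi_{t,q_t}(\text{first coordinate of }z^t).
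\]
The run is {\bf\emph{unanimous}} if, for every $t$, all $n$ coordinates of $z^t$ have the same image under $\pi_{t,q_t}$.
\end{defn}

\begin{lem}\label{lem:register}
Suppose that $\Psi_{t,q}>0$ for $t<\ell-1$, that $|\Psi_{\ell-1,q}|\le\sqrt2$, and that these functions take $N$ values in total. Then there is a step function $\vp$, with $|\vp|\le\sqrt2$ and at most $1+\ell|\cQ|N$ values, with the following property. For each unit input, outside an event of probability $n^{-2}$, the ordinary network with activation $\vp$ and the same weights produces the same $h^\ell$ whenever the run is unanimous.
\end{lem}

\begin{proof}
The coordinates of $z^0,\ldots,z^{\ell-1}$ are almost surely non-zero, and their law is the same for all unit inputs. Choose $\Lambda\ge2$, larger than every value of the $\Psi_{t,q}$, such that all these coordinates have absolute value in $[1/\Lambda,\Lambda]$ with probability at least $1-n^{-2}$.

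Give the pairs $(t,q)$ with $t<\ell$ distinct scales $\sigma(t,q)\in\{1,\Lambda^{-3},\Lambda^{-6},\ldots\}$, with $\sigma(0,q_0)=1$. Put $\sigma(\ell,q)=1$ for all $q$. Define
\[
\vp\big(\sigma(t,q)\,z\big)=\sigma\big(t+1,\pi_{t,q}(z)\big)\,\Psi_{t,q}(z)\qquad\text{for }t<\ell,\ \ 1/\Lambda\le|z|\le\Lambda,
\]
and let $\vp=0$ elsewhere. The ranges of the argument are disjoint for different $(t,q)$, so $\vp$ is well defined. By induction, the hidden vector of the ordinary network in layer $t$ is $\sigma(t,q_t)h^t$.
\end{proof}

\subsection{The program}

The network runs $k$ \emph{rounds}. Each has layers numbered $0,\ldots,T$, where $J=\lceil100\log_2n\rceil$ and $T=21J$. From now on $t$ numbers the layers within a round. Let
\[
a_t=2\quad(1\le t\le J),\qquad a_t=2^{-1/20}\quad(J<t\le T),\qquad M_t=a_1\cdots a_t.
\]
Then $M_0=M_T=1$, $M_J=2^J$ and $\sum_t1/M_t\le C$. For $t\ge1$, with $g\sim\cN(0,1)$, put
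\[
\psi_t(z)=\frac{|z|^{a_t}}{\sqrt{\E|g|^{2a_t}}},\qquad\chi_t^2=\E\,\psi_t'(g)^2=\frac{a_t^2}{2a_t-1}\ge1,\qquad\omega_t^2=\E\,(\psi_t\psi_t')(g)^2.
\]
Put $\chi_0=\omega_0=1$. We need three more constants:
\[
X=\chi_1\cdots\chi_T,\qquad\varsigma^2=\frac1n\sum_{t=0}^J\Big(\frac{\chi_0\cdots\chi_{t-1}\,\omega_t}{M_t}\Big)^2,\qquad\tau_*=\frac{n^6}{2^J\varsigma}.
\]
Since $\chi_1\chi_T^{20}=1.169\ldots$ lies between $2^{1/5}$ and $2^{1/4}$, we have $n^{20}\le X\le2n^{25}$. For $t\le J$ we have $\chi_0\cdots\chi_{t-1}/M_t\le3^{-t/2}$. So $\varsigma$ is of order $n^{-1/2}$ and $\tau_*$ is of order $n^{-93.5}$.

The register is a list of at most $k$ integers, initially empty. Round $i$ has the following steps.
\begin{itemize}
\item \emph{Align.} Layer $0$ applies $z\mapsto1+\eps_iz$, where $\eps_1=\tau_*$ and $\eps_i=1/X$ for $i\ge2$.
\item \emph{Magnify, then restore.} Layer $t$ applies $\psi_t$, for $1\le t\le T$.
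\item \emph{Read.} Layer $J+1$ also appends to the register the integer $\lfloor n^{-4}\log|z|+o_i\rfloor$, truncated to $[-n^{101},n^{101}]$. The offset $o_i\in[0,1]$ is chosen below. Let $\Theta_i$ be $n^{-2}$ times this integer.
\end{itemize}
All activation values in the rounds are rounded to the nearest element of $\{\exp(jn^{-200}):j\in\mathbb Z,\ |j|\le n^{301}\}$. The activations are thus positive step functions, and they do not depend on the register.

After the rounds, every layer but the last applies the constant function $1$. There is at least one such layer if $C_0$ is large. For the last layer, split $\R$ into $2k$ intervals of equal standard Gaussian measure. On these intervals the activation takes the $2k$ values $\sqrt2\cos\Theta_i$ and $\sqrt2\sin\Theta_i$, $1\le i\le k$.

Let $\vp$ be the activation given by Lemma \ref{lem:register}. Since $|\cQ|\le n^{Ck}$ and $N\le n^C$, it has $C(k\log n+\log\ell)$ bits.

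\emph{Choice of the offsets.} If $h$ is the vector produced by layer $J$, the next pre-activations are $|h|g_j$ with independent standard Gaussians $g_j$. With probability $1-Cn^{-3}$, all of them satisfy $|\log|g_j||\le4\log n$. In that case the numbers $n^{-4}\log|z_j|$ lie in an interval of length $8n^{-4}\log n$. A uniformly random offset therefore makes the neurons disagree with probability at most $Cn^{-3}$, and we fix an $o_i$ for which this bound holds. The law of $|h|$ is the same for all unit inputs, so the same $o_i$ works for all of them. If $|\log|h||\le n^{100}$ and the $g_j$ are as above, then
\begin{equation}\label{eq:read}
\Theta_i=n^{-6}\log|h|+O(n^{-2}).
\end{equation}

\subsection{Analysis of one round}

Fix two distinct unit inputs with correlation $\rho$, and let $d_0=\sqrt{2-2\rho}$. Constants may now depend on a lower bound for $d_0$. We may assume that $n$ is large in terms of that bound, since otherwise $k$ is bounded and the theorem is trivial. Define $d_{i-1}$ by saying that the two hidden vectors $h_1,h_2$ entering round $i$ are at distance $\tau_*d_{i-1}/\eps_i$. For $i=1$ this agrees with $d_0$.

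In layer $0$ of the round, the pre-activations satisfy $z_2-z_1=|h_2-h_1|H$ with $H\sim\cN(0,I_n)$. The vectors entering a layer $t\ge1$ have positive coordinates, so we can write
\[
u=|h_1|,\qquad h_2=e^w(h_1+\tau u\,y),\qquad y\perp h_1,\quad|y|=1,\quad\tau\ge0.
\]
The pre-activations are then $z_1=uG$ and $z_2=ue^w(G+\tau H)$, where $G,H\sim\cN(0,I_n)$ are independent. If a direction is undetermined, choose it by any fixed rule. In each layer these Gaussian vectors are independent of all earlier layers. Using coordinatewise products, define
\[
P=\frac{\psi_t(G)}{\sqrt n},\quad Q=\frac{\psi_t'(G)H}{\sqrt n},\qquad N_t=|P|,\quad R_t=\frac{\ip{P,Q}}{|P|^2},\quad B_t=\frac{|Q-R_tP|}{|P|}.
\]
For $t=0$, both $\psi_t(G)$ and $\psi_t'(G)$ are to be read as the all-ones vector. Let
\[
\Pi_t=B_0\cdots B_{t-1},\qquad Y_t=\sum_{t'=0}^t\frac{\Pi_{t'}R_{t'}}{M_{t'}}.
\]

Each of $|P|^2$, $|Q|^2$, $\ip{P,Q}$ and $\frac1n|\psi_t(G)\psi_t'(G)|^2$ is an average of $n$ independent variables. Their means are $1$, $\chi_t^2$, $0$ and $\omega_t^2$. Let $E_t\in\R^4$ be the vector of their deviations from these means. Since $24(1-2^{-1/20})<1$, all the summands have twelve finite moments, and so $\|E_t\|_{12}\le Cn^{-1/2}$.

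Call the round \emph{good} if in each of its layers
\[
|E_t|\le n^{-1/4},\qquad|H_j|\le n,\qquad n^{-4}\le|G_j|\le n\qquad\text{for all }j,
\]
where the last condition is omitted for $t=0$. A round fails to be good with probability at most $CTn^{-3}$. In a good round,
\begin{equation}\label{eq:good}
R_t=O(|E_t|),\qquad N_t=1+O(|E_t|),\qquad\frac{\Pi_t}{\chi_0\cdots\chi_{t-1}}=1+O\Big(\sum_{t'<t}|E_{t'}|\Big)=1+o(1),
\end{equation}
and we define
\[
U=\frac{Y_J}\varsigma,\qquad S=\sum_{t=0}^T\Big(\log\frac{B_t}{\chi_t}+\frac{\log N_t}{M_t}\Big)+\frac12\log\Big(1+\frac{Y_T^2}{\Pi_{T+1}^2}\Big).
\]
The next lemma shows that $U$ is the reading taken in the round, and that $S$ is the distortion of the distance that the round causes.

\begin{lem}\label{lem:round}
Suppose that round $i$ is good, that $d=d_{i-1}\in[d_0/2,2d_0]$, and that the coordinates of $z_1$ in layer $0$ are at most $n$ in absolute value. Then after layer $J$ both vectors satisfy $|\log|h_\alpha||\le n^{100}$, and
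\[
\log|h_2|-\log|h_1|=n^6\big(d\,U+O(n^{-9})\big).
\]
After layer $T$ we have $|h_1|\le2$ and $|h_2-h_1|=\tau_*Xd\,\exp\big(S+O(n^{-9})\big)$.
\end{lem}

\begin{proof}
We claim that each layer changes the parameters by
\begin{equation}\label{eq:update}
u\mapsto u^{a_t}\tilde N_t,\qquad w\mapsto a_tw+\tau\tilde R_t,\qquad\tau\mapsto\tau\tilde B_t,
\end{equation}
where $\tilde N_t,\tilde R_t,\tilde B_t$ are within $O(n^{-10})$ of $N_t,R_t,B_t$. For layer $0$ this is understood with $a_0=1$ and starting values $(u,w,\tau)=(1,0,\tau_*d)$.

Suppose that \eqref{eq:update} holds up to layer $t$. Then after that layer,
\begin{equation}\label{eq:solved}
\log u=M_t\sum_{t'\le t}\frac{\log\tilde N_{t'}}{M_{t'}},\qquad w=\tau_*d\,M_t\tilde Y_t,\qquad\tau=\tau_*d\,\tilde\Pi_{t+1},
\end{equation}
where $\tilde Y$ and $\tilde\Pi$ are formed from the perturbed quantities. By \eqref{eq:good} this implies
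\[
cn^{-94}\le\tau\le Cn^{-68},\qquad|\log u|\le Cn^{100-1/4},\qquad|w|\le Cn^7.
\]
For the bound on $w$ after layer $J$, note that $a_t<1$ there, so each layer increases $|w|$ by at most $\tau$. It follows that the activation values in the next layer lie within the range of the rounding grid, and rounding multiplies each of them by $1+O(n^{-200})$.

We now verify \eqref{eq:update} by induction. In a layer $t\ge1$ we have $|\tau H_j/G_j|\le\tau n^5$, so
\[
\psi_t(G_j+\tau H_j)=\psi_t(G_j)+\tau\psi_t'(G_j)H_j+O\big(\tau^2n^{10}\psi_t(G_j)\big).
\]
By homogeneity, the two new vectors are $u^{a_t}\tilde P$ and $(ue^w)^{a_t}(\tilde P+\tau\tilde Q)$, where
\[
|\tilde P-P|+|\tilde Q-Q|\le C\big(\tau n^{10}+n^{-200}/\tau\big)\le Cn^{-10}.
\]
In layer $0$ the new vectors before rounding are $P+\eps_iz_1/\sqrt n$ and $P+\eps_iz_1/\sqrt n+\tau_*d\,Q$. Since $\eps_i\le n^{-20}$, they have the same form with error at most $Cn^{-10}$. In both cases write $\tilde Q=\hat R\tilde P+\hat B|\tilde P|y'$, with $y'$ a unit vector orthogonal to $\tilde P$. Then
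\[
\tilde P+\tau\tilde Q=(1+\tau\hat R)\Big(\tilde P+\frac{\tau\hat B}{1+\tau\hat R}\,|\tilde P|\,y'\Big).
\]
As $\hat R,\hat B$ are within $O(n^{-10})$ of $R_t,B_t$, this proves \eqref{eq:update}.

After layer $J$ we have $\log|h_2|-\log|h_1|=w+\frac12\log(1+\tau^2)$ and $\tau_*M_J=n^6/\varsigma$. Since $\Pi_t/M_t\le C3^{-t/2}$ for $t\le J$, we also have $\tilde Y_J=Y_J+O(n^{-10})$. This gives the first claim.

After layer $T$ we have $M_T=1$ and, by \eqref{eq:good},
\begin{equation}\label{eq:YT}
|Y_T|/\Pi_{T+1}\le C\sum_t|R_t|/M_t.
\end{equation}
The same bound holds for the perturbed quantities. So $\log u=O(n^{-1/4})$ and $|w|\le C\tau$. Hence
\[
|h_2-h_1|=u\sqrt{(e^w-1)^2+e^{2w}\tau^2}=u\sqrt{w^2+\tau^2}\,\big(1+O(\tau)\big).
\]
Substitute \eqref{eq:solved}. Removing the tildes changes the logarithm by $O(Tn^{-10})$, and the second claim follows.
\end{proof}

\begin{lem}\label{lem:US}
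The definitions of $U$ and $S$ can be extended to rounds that are not good so that the pairs $(U_i,S_i)$ of the $k$ rounds are i.i.d.\ and satisfy
\[
\|U-U^*\|_8\le\frac C{\sqrt n},\qquad\|S\|_8\le C\sqrt{\frac{\log n}n},\qquad|\E S|\le\frac{C\log n}n,
\]
where $U^*$ is a standard Gaussian variable.
\end{lem}

\begin{proof}
Let $\gamma_t$ be the component of $H$ along the direction of $\psi_t(G)\psi_t'(G)$. The $\gamma_t$ are independent standard Gaussians. In a good round, $R_t=n^{-1/2}(\omega_t+O(|E_t|))\gamma_t$. By the definition of $\varsigma$, the variable
\[
U^*=\frac1{\varsigma\sqrt n}\sum_{t=0}^J\frac{\chi_0\cdots\chi_{t-1}\,\omega_t}{M_t}\,\gamma_t
\]
is standard Gaussian. If the round is not good, set $U=U^*$ and $S=0$. Then $(U,S)$ is a fixed function of the Gaussian vectors of the round, so the pairs are i.i.d. By \eqref{eq:good},
\[
|U-U^*|\le C\sum_{t\le J}3^{-t/2}|\gamma_t|\sum_{t'\le t}|E_{t'}|,
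\]
and H\"older's inequality gives the first bound.

In a good round, Taylor's theorem and \eqref{eq:YT} give $S=S'+O(\sum_t|E_t|^2)$. Here $S'$ is a sum over $t$ of linear functions of $E_t$ with bounded deterministic coefficients. Its terms are independent and centred, so $\|S'\|_8\le C\sqrt{T/n}$. In a good round $|E_t|^2\le n^{-1/4}|E_t|$, so $\|S\|_8\le C\sqrt{T/n}+CTn^{-3/4}$. Finally,
\[
|\E S|\le\|S'\|_2\,\bP(\text{not good})^{1/2}+C\sum_t\E|E_t|^2\le CT/n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We continue with one pair of inputs. Since $\la_{\min}(K_*)\le1-e^{-d_0^2/2}$, the distance $d_0$ is bounded below in terms of $\la_{\min}(K_*)$. We repeatedly use $(\log n)/n\le k^{-2}$.

\emph{The readings.} Let $L_i=S_1+\cdots+S_i$. By Lemma \ref{lem:US} and the inequalities of Burkholder and Doob,
\[
\Big\|\max_{i\le k}|L_i|\Big\|_8\le C\sqrt{\frac{k\log n}n}+C\,\frac{k\log n}n\le\frac C{\sqrt k}.
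\]
So $\max_i|L_i|\le\frac12$ outside an event of probability $Ck^{-4}$. We also exclude the following events:
\begin{itemize}
\item some round is not good;
\item some round is entered with $|h_1|\le2$, and a coordinate of $z_1$ in its layer $0$ exceeds $n$ in absolute value;
\item for one of the two inputs, some reading is not unanimous or has $\max_j|\log|g_j||>4\log n$;
\item for one of the two inputs, the exceptional event of Lemma \ref{lem:register} occurs.
\end{itemize}
Their total probability is at most $CkTn^{-3}+2n^{-2}\le Ck^{-4}$. On the remaining event, Lemma \ref{lem:round} applies to each round in turn and gives $d_{i-1}=d_0\exp(L_{i-1}+O(kn^{-9}))$. In good rounds $|U_i|\le Cn^{1/4}$, so by \eqref{eq:read} the readings of the two inputs satisfy
\[
\Theta_i(2)-\Theta_i(1)=d_0e^{L_{i-1}}U_i+O(n^{-2}).
\]

\emph{The output covariance.} In the network with a register, both inputs enter the last layer with the same hidden vector $n^{-1/2}(1,\ldots,1)$. So they have the same standard Gaussian pre-activations there. Given the two registers, $\Si^\ell(\alpha,\beta)$ is therefore an average of $n$ independent bounded variables with mean $\frac1k\sum_i\cos(\Theta_i(\alpha)-\Theta_i(\beta))$. It differs from this mean by at most $Cn^{-1/2}\le C/k$ in $L^4$.

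In both networks all entries of $\Si^\ell$ are bounded by $2$, so the excluded events contribute at most $C/k$ in $L^4$. Write $O_4(1/k)$ for a random variable of $L^4$ norm at most $C/k$. For the ordinary network we have shown that
\[
\Si^\ell(1,1)=1+O_4(1/k),\qquad\Si^\ell(1,2)=\frac1k\sum_{i=1}^k\cos\big(d_0e^{L_{i-1}}U_i\big)+O_4(1/k).
\]

\emph{Reduction to independent terms.} Let $D_i=-d_0U_i\sin(d_0U_i)$ and $\bar D=\E D_i$. For every real $L$,
\[
\cos(d_0e^LU_i)=\cos(d_0U_i)+D_iL+O\big((1+U_i^2)L^2\big).
\]
Since $U_i$ is independent of $L_{i-1}$, the remainder at $L=L_{i-1}$ is $O_4(1/k)$. The sum $\frac1k\sum_i(D_i-\bar D)L_{i-1}$ consists of $k$ martingale differences of $L^4$ norm at most $Ck^{-3/2}$, so it is $O_4(1/k)$ too. By Lemma \ref{lem:US}, $k|\E S|\le C/k$ and $\E\cos(d_0U)=e^{-d_0^2/2}+O(n^{-1/2})$. Hence
\[
\Si^\ell(1,2)=K_*(1,2)+\sum_{i=1}^k\xi_i+O_4(1/k),\qquad
\xi_i=\frac{\cos(d_0U_i)-\E\cos(d_0U_i)}k+\bar D\,\frac{k-i}k\,(S_i-\E S_i).
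\]
The $\xi_i$ are independent and centred, with $\|\xi_i\|_4\le C/k$. So their sum has $L^4$ norm at most $C/\sqrt k$, and its third moment is at most $C/k^2$ in absolute value.

\emph{Conclusion.} Do this for every pair of inputs in $A$. Let $\Xi$ be the symmetric matrix with zero diagonal whose off-diagonal entries are the corresponding sums $\sum_i\xi_i$. When $k\ge C$, Lemma \ref{lem:moments} applies with $K=K_*$ and $\eps=C/k$, and gives (i). For smaller $k$, part (i) is trivial. If $|A|=2$, then $\Xi$ is determined by a single entry, so $m_3(\Xi)\le C/k^2$. Lemma \ref{lem:moments} then gives (ii).
\end{proof}

\end{document}
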